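\documentclass[10pt, reqno, a4paper]{amsart}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{a4wide}
\usepackage{enumitem}
\usepackage[colorlinks, linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\d}{\,\mathrm{d}}

\begin{document}

\title[A short proof for SDEs with Rosenblatt noise]{A short proof of strong consistency and singularity of laws for SDEs with Rosenblatt noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\v Coupek, K\v r\'i\v z, and Maslowski proved that the drift parameter, noise intensity, and Hurst index of an SDE with additive Rosenblatt noise can be estimated consistently from one path on a fixed interval, so that different drifts give singular laws. We give a short proof of this theorem, for the same estimators and with the same rates. The variance asymptotics on which the original proof rests are replaced by the remark that an average lies between the extreme values of what is averaged, and Young integration is replaced by a telescoping sum. The argument also yields a joint estimator that needs no subsampling and attains the rate previously proved only for known intensity and Hurst index.
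\end{abstract}

\maketitle

\section{Introduction}

The Rosenblatt process is the simplest non-Gaussian relative of fractional Brownian motion (FBM). The two have the same covariance, and both are self-similar with stationary increments. The Rosenblatt process first appeared in non-central limit theorems \cite{DM79,Taq75}; see \cite{Tud08} for its basic theory.

As driving noises in statistical models, the two behave quite differently. Adding a regular drift to an FBM on a bounded interval gives an equivalent law \cite{DU99}, and so no frequency of sampling reveals the drift. For the Rosenblatt process, Tudor and Viens \cite{TV09} discovered that the rescaled fluctuation of the 2-variation converges in $L^2$ to the terminal value of the process itself. Related limit theorems are known for longer filters \cite{CTV09} and, by diagram estimates, for rough generalized Hermite processes \cite{Ass26}. \v Coupek, K\v r\'i\v z, and Maslowski \cite{CKM} realized that, since the limit is insensitive to a drift, it separates the drift from the noise.

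Their model is the equation
\begin{equation}\label{SDE}
X(t)=X_0+\lambda\int_0^t f(X(r))\d r+\sigma Z(t),\qquad t\in[0,1],
\end{equation}
in which
\begin{itemize}
\item $Z$ is a Rosenblatt process with Hurst index $H$,
\item $X_0\in\R$ and the locally Lipschitz function $f:\R\to\R$ are given,
\item $\lambda\in\R$, $\sigma>0$, and $H\in(1/2,1)$ are to be found from $X(i/N)$, $0\le i\le N$.
\end{itemize}
Their main result is that explicit estimators of the three parameters converge almost surely as $N\to\infty$. It gives the exact order of the error for $H$ and $\sigma$ and a polynomial rate for $\lambda$, and it implies singularity of the laws for different values of $\lambda$.

The only proof that we know is the one in \cite{CKM}. It imports its main estimate from \cite[Section 3.1.2 and Lemma 6]{TV09}, where the variances of two chaos components are obtained by an asymptotic analysis of sums of fourfold singular integrals, with three regimes of $H$. It then removes the drift by Young's theorem on Stieltjes integrals, and adds scaling arguments for subintervals and for subsampled grids.

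We prove the whole result, the imported estimate included, from three textbook properties of multiple Wiener--It\^o integrals. After normalization, an increment of $Z$ and the second-chaos part of its square have kernels that are \emph{averages of the same nonnegative functions}. For two distant increments, all the inner products of these kernels therefore lie in one short interval, and the lengths of these intervals form a telescoping series. No fourfold integral has to be analysed, and all values of $H$, all intervals, and all grids are treated together. A second telescoping sum removes the drift.

Several ingredients are borrowed. The chaos decomposition, the formula for the contracted kernel, and the cancellation obtained by subtracting a multiple of $Z$ from the 2-variation are due to \cite{TV09}; our contribution is the way the remainder is bounded. The passage to almost sure convergence by hypercontractivity and all the estimators except the last come from \cite{CKM}. Comparing a Riemann sum with the increments of a primitive is familiar from pathwise It\^o calculus \cite{Fol81}.

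Section \ref{sec:prelim} contains the only probabilistic step, an expansion of the 2-variation of $Z$. In section \ref{sec:scaled} we read off the asymptotics of the estimators of $H$ and $\sigma$ (Theorem \ref{thm:Hsigma}). Section \ref{sec:SDE} transfers these to equation \eqref{SDE}. Subsection \ref{sec:drift} treats the drift when $H$ and $\sigma$ are known (Theorem \ref{thm:drift}) and the singularity of laws (Corollary \ref{cor:sing}). Subsection \ref{sec:all} treats the joint estimator (Theorem \ref{thm:all}), which completes the proof of the main result of \cite{CKM}, and ends with a variant that has a better rate (Theorem \ref{thm:three}).

\section{Preliminaries}\label{sec:prelim}

Let $I_q$ be the multiple integral of order $q\geq 1$ with respect to a Wiener process on $[0,1]$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2([0,1]^q)$. We use the following facts; see \cite[Section 1.1.2]{Nua06} and \cite[Section 2.7]{NP12}.
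\begin{enumerate}[label=(I\arabic*)]
\item\label{I1} Integrals of different orders are orthogonal, and $\E I_q(a)I_q(b)=\sum_\pi\langle a,b^\pi\rangle$, where $b^\pi$ runs over the $q!$ functions obtained by permuting the variables of $b$.
\item\label{I2} For symmetric $a\in L^2([0,1]^2)$ and $(a\otimes_1a)(x,y):=\int_0^1a(x,z)a(y,z)\d z$,
\[I_2(a)^2-\E I_2(a)^2=I_4(a\otimes a)+4I_2(a\otimes_1a).\]
\item\label{I3} For each $p\ge2$ there is $C_p$ such that $\|G\|_{L^p}\le C_p\|G\|_{L^2}$ whenever $G=I_2(a)+I_4(b)$.
\end{enumerate}

Fix $H\in(1/2,1)$ and put
\[
c:=\sqrt{\frac{H(2H-1)}2},\qquad m:=\int_0^1\!\!\int_0^1|u-v|^{H-1}\d u\d v=\frac2{H(H+1)},\qquad d(H):=cm.
\]
With $\mathrm B$ the Beta function, the Rosenblatt process is
\[
Z(t):=c\,I_2\Big(\int_0^tg_u\otimes g_u\d u\Big),\qquad
g_u(x):=\frac{(u/x)^{H/2}(u-x)^{H/2-1}}{\sqrt{\mathrm B(1-H,H/2)}}\,\mathbf 1_{(0,u)}(x).
\]
All we need to know about the functions $g_u$ is that they are nonnegative and satisfy the classical identity
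\begin{equation}\label{eq:gram}
\int_0^1g_u(x)g_v(x)\d x=|u-v|^{H-1},\qquad u\ne v.
\end{equation}
(For $u<v$, the substitution $y=\frac{x(v-u)}{u(v-x)}$ reduces it to the Beta integral.) Nonnegativity justifies, by Tonelli's theorem, every exchange of integrals below. From \ref{I1} and \eqref{eq:gram} we get $\E(Z(t)-Z(s))^2=|t-s|^{2H}$. By \ref{I3} and Kolmogorov's criterion, we may thus take $Z$ with $\frac12$-H\"older paths.

The following notation is used throughout. We let $\alpha$ be any number with
\[0<\alpha<\theta:=\min\{H-\tfrac12,\,1-H\}.\]
A \emph{step} is a deterministic sequence $h=h_N>0$ such that $h_N=O(N^{-\delta})$ for some $\delta>0$. For an interval $J=[s,t]\subseteq[0,1]$ of length $|J|>0$ and a path $x$, we write $x(J):=x(t)-x(s)$ and
\[
n:=\lfloor|J|/h\rfloor,\qquad t_i:=s+ih,\qquad J_i:=[t_{i-1},t_i],\qquad S^J_h(x):=\sum_{i=1}^nx(J_i)^2.
\]
Relations involving $O(\cdot)$ hold almost surely as $N\to\infty$, with a finite random constant. The letter $C$ denotes deterministic constants that do not depend on $N$.

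\begin{Theorem}\label{thm:Z}
For every interval $J$ and every step $h$,
\begin{equation}\label{eq:Z}
h^{1-2H}S_h^J(Z)=|J|+4d(H)h^{1-H}\big(Z(J)+O(h^\alpha)\big).
\end{equation}
\end{Theorem}

\begin{proof}
The functions $e_u:=h^{(1-H)/2}g_{s+hu}$, $0<u<n$, again satisfy \eqref{eq:gram}. For $1\le i\le n$, set
\[
a_i:=\int_{i-1}^ie_u\otimes e_u\d u,\qquad
b_i:=\frac{a_i\otimes_1a_i}m=\int_{i-1}^i\int_{i-1}^ie_u\otimes e_v\,\frac{|u-v|^{H-1}}m\d u\d v.
\]
The normalized increment $\xi_i:=h^{-H}Z(J_i)=cI_2(a_i)$ has variance one, so \ref{I2} gives
\[
Y_i:=\xi_i^2-1-4d(H)\xi_i=c^2I_4(a_i\otimes a_i)+4c^2m\,I_2(b_i-a_i).
\]

Both $a_i$ and $b_i$ are averages of $e_u\otimes e_v$ with respect to a probability measure on $(i-1,i)^2$. Suppose that $k:=|i-j|\ge2$. By \eqref{eq:gram}, each of the numbers $\langle a_i,a_j\rangle$, $\langle a_i,b_j\rangle$, $\langle b_i,a_j\rangle$, $\langle b_i,b_j\rangle$ is an average of products $|u-u'|^{H-1}|v-v'|^{H-1}$ in which both distances lie in $[k-1,k+1]$. All four numbers thus lie between $(k+1)^{2H-2}$ and $(k-1)^{2H-2}$, and $|\langle b_i-a_i,b_j-a_j\rangle|$ is at most twice the difference of these bounds. Likewise, $\langle a_i\otimes a_i,(a_j\otimes a_j)^\pi\rangle$ is an average of products of four such factors, so it lies between $0$ and $(k-1)^{4H-4}$. Hence, by \ref{I1},
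\[
|\E Y_iY_j|\le C\big[(k-1)^{2H-2}-(k+1)^{2H-2}\big]+C(k-1)^{4H-4}.
\]
For $k\le1$ we have $|\E Y_iY_j|\le C$, because $\E\xi_i^4\le C$ by \ref{I3}. The sum of the brackets over $k$ telescopes. So, for any $\beta\in(\alpha,\theta)$,
\[
\E\Big(\sum_{i=1}^nY_i\Big)^2\le Cn\sum_{k=1}^nk^{4H-4}\le Cn\sum_{k=1}^nk^{2H-2-2\beta}\le Cn^{2H-2\beta}\le Ch^{2\beta-2H}.
\]
The second inequality uses $\beta<1-H$ and the third uses $\beta<H-\frac12$.

By \ref{I3}, it follows that $\E|h^{H-\alpha}\sum_iY_i|^p\le Ch^{p(\beta-\alpha)}$. This is summable in $N$ for large $p$, so $h^{H-\alpha}\sum_iY_i\to0$ almost surely. Therefore
\[
h^{1-2H}S_h^J(Z)-(t_n-s)-4d(H)h^{1-H}\big(Z(t_n)-Z(s)\big)=h\sum_{i=1}^nY_i=O(h^{1-H+\alpha}).
\]
Replacing $t_n$ by $t$ changes the left-hand side by $O(h+h^{1-H}h^{1/2})$, which is also $O(h^{1-H+\alpha})$.
\end{proof}

\begin{Remark}
Since $\alpha<\theta$ is arbitrary, $O(h^\alpha)$ may be read as $o(h^\alpha)$. For $J=[0,1]$, the choices $h=1/N$ and $h\sim N^{-\delta}$ give \cite[Theorem 2.1, Remark 2.2, and Theorem 4.7]{CKM}.
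\end{Remark}

\section{Scaled Rosenblatt process and its perturbations}\label{sec:scaled}

Throughout this section, $X$ is any process such that, for every interval $J$ and every step $h$,
\begin{equation}\label{eq:pert}
S^J_h(X)=\sigma^2S^J_h(Z)+O(h).
\end{equation}
The process $X_0+\sigma Z$ is one example, and Lemma \ref{lem:drift} will show that the solution of \eqref{SDE} is another. Consider the logarithm of the mean squared increment,
\[\ell^J(h):=\log\big(hS^J_h(X)/|J|\big).\]
This statistic and those below may be given any value when their formulas make no sense. In each of our statements, this almost surely happens for only finitely many $N$.

\begin{Lemma}\label{lem:exp}
For every interval $J$ and every step $h$,
\begin{align}
W^J_h(X)&:=\frac{\sigma^{-2}h^{1-2H}S_h^J(X)-|J|}{4d(H)h^{1-H}}=Z(J)+O(h^\alpha),\label{eq:W}\\
\ell^J(h)&=2\log\sigma+2H\log h+\frac{4d(H)}{|J|}h^{1-H}\big(Z(J)+O(h^\alpha)\big).\label{eq:log}
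\end{align}
\end{Lemma}

\begin{proof}
The error term in \eqref{eq:pert} contributes $O(h^{1-H})$ to $W_h^J(X)$, and $\alpha<1-H$, so \eqref{eq:W} follows from \eqref{eq:Z}. Next, $hS_h^J(X)/|J|=\sigma^2h^{2H}(1+y)$ with $y=4d(H)h^{1-H}W_h^J(X)/|J|$. Since $\log(1+y)=y+O(h^{2-2H})$, we get \eqref{eq:log}.
\end{proof}

From now on $N$ is even. By \eqref{eq:log}, the statistic $\ell:=\ell^{[0,1]}$ is nearly an affine function of $\log h$. The line through its values at $h=1/N$ and $h=2/N$ gives
\[
\hat H_N:=\frac{\ell(2/N)-\ell(1/N)}{2\log2},\qquad \log\hat\sigma_N:=\tfrac12\ell(1/N)+\hat H_N\log N.
\]
These are the estimators of \cite[Theorem 3.2]{CKM}.

\begin{Theorem}\label{thm:Hsigma}
Let $\kappa:=2d(H)(2^{1-H}-1)/\log2$. Almost surely,
\[
N^{1-H}(\hat H_N-H)\to\kappa Z(1),\qquad \frac{N^{1-H}}{\log N}(\hat\sigma_N-\sigma)\to\sigma\kappa Z(1).
\]
\end{Theorem}

\begin{proof}
Inserting \eqref{eq:log} into the definitions, we obtain
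\begin{equation}\label{eq:Hsigma}
\hat H_N-H=N^{H-1}\big(\kappa Z(1)+O(N^{-\alpha})\big),\qquad
\log\frac{\hat\sigma_N}\sigma=(\hat H_N-H)\log N+O(N^{H-1}).
\end{equation}
In particular $\hat\sigma_N\to\sigma$, so $\hat\sigma_N-\sigma=(\sigma+o(1))\log(\hat\sigma_N/\sigma)$.
\end{proof}

\section{SDEs with additive Rosenblatt noise}\label{sec:SDE}

Let $f$ be locally Lipschitz and let $X$ be a continuous process that solves \eqref{SDE} on $[0,1]$. In \cite{CKM} a Lyapunov condition is imposed as well. It serves only to exclude explosion, and we shall not use it. Put
\[F^J:=\int_Jf(X(r))\d r,\qquad F^J_h:=h\sum_{i=1}^nf(X(t_i)).\]

\begin{Lemma}\label{lem:drift}
The solution $X$ satisfies \eqref{eq:pert}, so Lemma \ref{lem:exp} and Theorem \ref{thm:Hsigma} apply to it. Moreover, $F_h^J=F^J+O(h^{1/2})$.
\end{Lemma}

\begin{proof}
Fix a path. On its compact range $f$ is bounded and Lipschitz, so by \eqref{SDE} both $X$ and $f(X)$ are $\frac12$-H\"older. Let $\Phi$ be a primitive of $f$. Uniformly in $i$,
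\[
F^{J_i}=hf(X(t_i))+O(h^{3/2}),\qquad \Phi(X(t_i))-\Phi(X(t_{i-1}))=f(X(t_i))X(J_i)+O(h).
\]
Summing the first relation over $i\le n\le1/h$ and using $t-t_n<h$ proves the last claim. The two relations together give
\[
\sigma^2Z(J_i)^2=\big(X(J_i)-\lambda F^{J_i}\big)^2=X(J_i)^2-2\lambda h\big[\Phi(X(t_i))-\Phi(X(t_{i-1}))\big]+O(h^2).
\]
When we sum over $i$, the brackets telescope, and \eqref{eq:pert} follows.
\end{proof}

\subsection{Estimating the drift}\label{sec:drift}

Let $\mathcal J:=\{[0,\frac12],[\frac12,1]\}$. We have $X(J)-\sigma Z(J)=\lambda F^J$. Given approximations $T^J$ of $\sigma Z(J)$ for $J\in\mathcal J$, the least-squares estimate of $\lambda$ is therefore
\[
\Lambda_h(T):=\frac{\sum_{J\in\mathcal J}F_h^J\,(X(J)-T^J)}{\sum_{J\in\mathcal J}(F_h^J)^2}
=\lambda+\frac{\sum_{J\in\mathcal J}F_h^J\,\big(\lambda(F^J-F^J_h)+\sigma Z(J)-T^J\big)}{\sum_{J\in\mathcal J}(F_h^J)^2}.
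\]
By Lemma \ref{lem:drift},
\begin{equation}\label{eq:LS}
\Lambda_h(T)-\lambda=O\Big(h^{1/2}+\max_{J\in\mathcal J}|T^J-\sigma Z(J)|\Big)\qquad\text{on }\ \Omega_0:=\Big\{\sum_{J\in\mathcal J}(F^J)^2>0\Big\}.
\end{equation}

\begin{Remark}
The proofs of \cite[Theorems 4.4 and 4.9]{CKM} divide by $\sum_{J}(F^J)^2$, so they assume tacitly that $\P(\Omega_0)=1$. This holds, for instance, if $f$ has no zeros. Some such assumption is necessary, since for $f\equiv0$ the equation does not involve $\lambda$. We state the results on $\Omega_0$, whatever its probability.
\end{Remark}

If $H$ and $\sigma$ are known, then $W^J_{1/N}(X)$ can be computed from the data. The estimator of \cite[Theorem 4.4]{CKM} is $\hat\lambda_{1,N}:=\Lambda_{1/N}(T)$ with $T^J=\sigma W^J_{1/N}(X)$.

\begin{Theorem}\label{thm:drift}
For every $a<\theta$, we have $N^a(\hat\lambda_{1,N}-\lambda)\to0$ almost surely on $\Omega_0$.
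\end{Theorem}

\begin{proof}
Insert \eqref{eq:W}, with $\alpha>a$, into \eqref{eq:LS}.
\end{proof}

\begin{Corollary}[Singularity of laws]\label{cor:sing}
Let $X$ and $X'$ solve \eqref{SDE} with drift parameters $\lambda\ne\lambda'$ and the same $X_0,f,\sigma,H$. If $\P(f\circ X\equiv0)=0$, then their laws on $C([0,1])$ are mutually singular. In particular, the laws of $Z$ and of $(Z(t)+\lambda t)_{t\in[0,1]}$ are singular for every $\lambda\ne0$.
\end{Corollary}

\begin{proof}
Let $A_\lambda$ be the Borel set of paths $x$ such that $x(J)-\sigma W^J_{1/N}(x)\to\lambda\int_Jf(x(r))\d r$ for every $J$ with rational endpoints. By \eqref{eq:W}, almost surely $X\in A_\lambda$ and $X'\in A_{\lambda'}$. Every $x\in A_\lambda\cap A_{\lambda'}$ satisfies $f\circ x\equiv0$, so $\P(X\in A_{\lambda'})=0$. For the last claim, take $f\equiv1$.
\end{proof}

\subsection{Estimating the three parameters jointly}\label{sec:all}

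When $H$ and $\sigma$ are unknown, the method of \cite{CKM} is to solve \eqref{eq:log} for $Z(J)$ on a coarser grid, with $\hat H_N$ and $\hat\sigma_N$ computed from all the data. For $\delta\in(0,1)$ and $h=\lfloor N^{1-\delta}\rfloor/N\sim N^{-\delta}$, set
\[
\widehat W^J:=\frac{|J|\,h^{\hat H_N-1}}{4d(\hat H_N)}\big(\ell^J(h)-2\log\hat\sigma_N-2\hat H_N\log h\big),\qquad
\hat\lambda_N^\delta:=\Lambda_h(\hat\sigma_N\widehat W).
\]
(The formula for $\widehat W^J$ is written out in \cite{CKM} for $J=[0,1]$, and the two halves are left to analogy.) The next statement contains \cite[Theorem 4.9]{CKM}.

\begin{Theorem}\label{thm:all}
For every $\delta\in(0,1)$ and every $a<\min\{\delta\theta,(1-\delta)(1-H)\}$,
\[N^a(\hat\lambda^\delta_N-\lambda)\to0\qquad\text{almost surely on }\Omega_0.\]
In particular, this holds with
\[
\begin{cases}
\delta=2(1-H)\ \text{ and }\ a<2(1-H)(H-\frac12),&\quad H\in(\frac12,\frac34],\\[2pt]
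\delta=\frac12\ \text{ and }\ a<\frac12(1-H),&\quad H\in(\frac34,1).
\end{cases}
\]
\end{Theorem}

\begin{proof}
Let $\rho_N:=N^{H-1}\log N$. For $1/N\le h\le1$, both $\log(\hat\sigma_N/\sigma)$ and $(\hat H_N-H)\log h$ are $O(\rho_N)$ by \eqref{eq:Hsigma}. As $d$ is smooth and positive on $(\frac12,1)$, it also follows that
\begin{equation}\label{eq:factor}
\frac{\hat\sigma_Nh^{\hat H_N-1}}{d(\hat H_N)}=\frac{\sigma h^{H-1}}{d(H)}\big(1+O(\rho_N)\big).
\end{equation}
Inserting these three estimates and \eqref{eq:log} into the definition of $\widehat W^J$, we get
\[
\hat\sigma_N\widehat W^J-\sigma Z(J)=O(h^\alpha+h^{H-1}\rho_N)=O\big(N^{-\delta\alpha}+N^{-(1-\delta)(1-H)}\log N\big).
\]
Choose $\alpha$ with $\delta\alpha>a$ and apply \eqref{eq:LS}.
\end{proof}

Subsampling lowers the rate, and the best $\delta$ depends on the unknown $H$. Expansion \eqref{eq:log} shows how to avoid both drawbacks. As in Richardson extrapolation, a second difference in $\log h$ removes the term $2\log\sigma+2H\log h$ exactly. We therefore set
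\[
\widetilde W^J:=\frac{|J|\,N^{1-\hat H_N}}{4d(\hat H_N)}\cdot\frac{\ell^J(4/N)-2\ell^J(2/N)+\ell^J(1/N)}{(2^{1-\hat H_N}-1)^2},\qquad
\tilde\lambda_N:=\Lambda_{1/N}(\hat\sigma_N\widetilde W).
\]
This estimator uses neither $H$ nor $\sigma$, yet it has the rate of Theorem \ref{thm:drift}.

\begin{Theorem}\label{thm:three}
For every $a<\theta$, we have $N^a(\tilde\lambda_N-\lambda)\to0$ almost surely on $\Omega_0$.
\end{Theorem}

\begin{proof}
By \eqref{eq:log},
\[
\ell^J(4/N)-2\ell^J(2/N)+\ell^J(1/N)=\frac{4d(H)}{|J|}N^{H-1}(2^{1-H}-1)^2\big(Z(J)+O(N^{-\alpha})\big).
\]
Since $\rho_N=O(N^{-\alpha})$, relations \eqref{eq:Hsigma} and \eqref{eq:factor} with $h=1/N$ give $\hat\sigma_N\widetilde W^J=\sigma Z(J)+O(N^{-\alpha})$. Take $\alpha>a$ and apply \eqref{eq:LS}.
\end{proof}

\end{document}
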